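# The Trade-off Between Samples and Fragility in Robust Satisficing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust satisficing Markov decision processes (RSMDPs), introduced by Ruan, Zhou, Chen and Ho, select the least fragile policy that attains a target return. The model is intended for scarce data, which raises the question of how much data it needs. This paper bounds the number of sampled transitions required to come within a factor $\rho\ge1$ of the optimal fragility. We consider $S$ states, $A$ actions, bounded rewards, unit weights and an $L_q$-norm. We fix the discount factor and a small additive slack in the target, and we ignore logarithmic factors. When samples are allocated in advance, the required number is $SA+S^2A/\rho$ for every $q\in[1,\infty]$, and the original model attains it once a nominal fallback is added. Adaptive sampling can do polynomially better when $q<\infty$. We develop a first-order method that uses $SA+S^2A/\rho^{q/(q-1)}$ samples and arithmetic operations, where the second term is absent for $q=1$. We prove a matching lower bound when $q\in\{1,\infty\}$, when $A$ is bounded, and when $\rho$ is bounded.

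## 1. Introduction

The transition kernel of a Markov decision process (MDP) is usually estimated, and a policy that is optimal for the estimate can perform poorly in deployment. Robust MDPs (RMDPs) respond by optimizing against an ambiguity set. Ruan et al. (2023) propose RSMDPs, in which the decision-maker specifies a target return instead. The flow constraints of the dual linear program may be violated in proportion to the deviation of the kernel, and the model minimizes the sum of the proportionality constants. Following Long et al. (2023), we call this sum the *fragility*.

Ruan et al. take the central kernel as given. They derive a conic reformulation, and for the $L_\infty$-norm they design a primal-dual algorithm whose full iterations take roughly $S^3A$ time each. By comparison, a nominal MDP (NMDP) can be solved to fixed accuracy from roughly $SA$ sampled transitions. One may therefore hope that a better estimator or algorithm would deliver satisficing policies at the same cost, perhaps with a moderate loss in fragility.

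In this paper, we determine how far such an improvement can go. The following results hold for unit weights, rewards in $[0,1]$, a fixed discount factor and a fixed small slack in the target. Here $\rho$ is the permitted inflation of the fragility and $b=q/(q-1)$.

(*i*). If samples are allocated in advance, $\tilde\Theta(SA+S^2A/\rho)$ of them are necessary and sufficient for every $L_q$-norm. The upper bound is attained by the empirical RSMDP with a fallback to the empirical NMDP.

(*ii*). With adaptive sampling, a first-order method needs only $\tilde{\mathcal O}(SA+S^2A/\rho^{b})$ samples and operations. For the $L_1$-norm it needs $\tilde{\mathcal O}(SA)$ even at $\rho=1$, so adaptivity saves a factor of nearly $S$.

(*iii*). This method is optimal up to logarithmic factors if $q\in\{1,\infty\}$, if $A$ is bounded, or if $\rho$ is bounded.

For example, take two actions and $S^{3/2}$ samples. Up to logarithmic factors, the best guaranteed inflation is $S^{1/2}$ for every norm if the samples are allocated in advance. With adaptivity it is $S^{1/2}$, $S^{1/4}$ and $1$ for the $L_\infty$-, $L_2$- and $L_1$-norms, respectively.

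Section 2 recalls RSMDPs, and Section 3 defines and reformulates the sampling problem. Section 4 contains the lower bounds and the analysis of the empirical model. Section 5 presents the first-order method. All proofs are in Appendix A.

**Notations.** We write $\Delta^S$ for the probability simplex, $\mathbf e$ for the all-ones vector and $z_+=\max\{z,0\}$. The exponent $b$ satisfies $1/q+1/b=1$, and we read $1/\rho^b$ as $0$ when $q=1$, even if $\rho=1$. In sample and time bounds, hidden constants may depend on $q$, the discount factor and the slack. A tilde also hides powers of $\log(SA)$.

### Related Work

**Robust satisficing** The framework is due to Long et al. (2023). Li et al. (2024; 2026) give statistical guarantees for single-stage satisficing models. We are not aware of earlier sample complexity bounds for RSMDPs.

**Sample complexity of MDPs** With the other parameters fixed, $\tilde\Theta(SA)$ samples are needed for NMDPs (Azar et al., 2013), for constrained MDPs (Vaswani et al., 2022), and for RMDPs with total variation or $\chi^2$ ambiguity sets (Shi et al., 2023). In all three cases it suffices to sample every state-action pair equally often. The closest work is that of Clavier et al. (2024) on RMDPs with rectangular $L_q$-balls. It concerns additive error in the robust value at a given radius. An RSMDP has no radius, its norm couples all state-action pairs when $q<\infty$, and we ask for multiplicative error in its objective.

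**Techniques** Our hard rows use moment matching, as developed for support size and entropy estimation (Raskhodnikova et al., 2009; Valiant & Valiant, 2011). The Chebyshev construction and the size-biasing step follow Wu & Yang (2016; 2019). Our algorithm builds on randomized primal-dual methods for NMDPs (Wang, 2017; Jin & Sidford, 2020) and on the importance weighting of Auer et al. (2002). What is new is the control of fragility in these constructions, particularly when a solution is transferred from sampled rows to the true kernel.

## 2. Preliminaries

An MDP has $S\ge2$ states, $A\ge2$ actions, rewards $r\in[0,1]^{SA}$, a positive initial distribution $d\in\Delta^S$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. We index state-action pairs by $i=(s,a)$, write $s(i)=s$, and index next states by $j$. A kernel $p\in\mathcal P=(\Delta^S)^{SA}$ has rows $p_i$ and entries $p_{ij}$. Its optimal nominal return is $\mathrm Z_{\rm N}(p)\le H$.

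For $u\in\mathbb R_+^{SA}$, let $x_s(u)=\sum_a u_{s,a}$. The RSMDP centered at $p$, with unit weights and the $L_q$-norm, is

$$
\begin{aligned}
\mathrm Z_p(\tau)=\min\ &\mathbf e^\top k\\
\text{s.t. }&x_j(u)-\gamma\sum_i p'_{ij}u_i-d_j\le k_j\|p'-p\|_q\quad\forall p'\in\mathcal P,\ \forall j\\
&r^\top u\ge\tau\\
&u\in\mathbb R^{SA}_+,\ k\in\mathbb R^S_+ .
\end{aligned}\tag{1}
$$

This is model (4) of Ruan et al. (2023). We say that $u$ *follows* a stationary randomized policy $\pi$ if $u_{s,a}=x_s(u)\pi_{s,a}$ for all $(s,a)$. The fragility $\mathrm Z_p(\tau;\pi)$ of $\pi$ is the value of (1) restricted to such $u$. It is finite exactly when the return of $\pi$ under $p$ is at least $\tau$, and $\mathrm Z_p(\tau)=\min_\pi \mathrm Z_p(\tau;\pi)$.

## 3. Satisficing from Samples

### 3.1. Model

As is usual for RMDPs, the central kernel $p$ is available only through a simulator. A query $i$ returns an independent sample from $p_i$. All other data are known, and the target is promised to satisfy $\tau\le\mathrm Z_{\rm N}(p)$.

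**Definition 3.1.** For $\rho\ge1$ and $\varepsilon\in(0,1]$, a policy $\pi$ is *$(\rho,\varepsilon)$-satisficing* if $\mathrm Z_p(\tau-\varepsilon;\pi)\le\rho\,\mathrm Z_p(\tau)$.

Let $n_{\rm ada}$ be the least $n$ such that some algorithm draws at most $n$ samples and returns a $(\rho,\varepsilon)$-satisficing policy with probability at least $2/3$ on every such instance. Define $n_{\rm fix}$ in the same way for *fixed designs*, which choose all their queries, possibly at random, before seeing any sample. Building an empirical kernel from equally many samples of each pair is a fixed design.

### 3.2. Reformulation

Call $(u,y)$ a *preflow* if $0\le y_{ij}\le\gamma u_i$ for all $i,j$. Write $y_j=(y_{ij})_i$, and define

$$
\operatorname{cost}(y)=\sum_j\|y_j\|_b,\qquad
\operatorname{viol}_p(u,y)=\sum_j\Big(x_j(u)-d_j-\sum_ip_{ij}y_{ij}\Big)_+ .
$$

A *flow* for $p$ is a preflow with zero violation, and its *return* is $r^\top u$. Summing its constraints gives $\mathbf e^\top u\le H$. Scaling a flow by a number in $[0,1]$ gives a flow. Informally, $y$ records the transitions on which the solution relies to reach its target.

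Let $F_p(\tau;\pi)$ be the least cost of a flow that follows $\pi$ and has return at least $\tau$, and let $F_p(\tau)=\min_\pi F_p(\tau;\pi)$.

**Proposition 3.2.** *Let $c$ be the $L_q$-norm of $(1,\frac1{S-1},\dots,\frac1{S-1})\in\mathbb R^S$. Then $F_p(\tau;\pi)=c\,\mathrm Z_p(\tau;\pi)$.*

We may therefore replace $\mathrm Z$ by $F$ in Definition 3.1. Violations can be repaired at the expense of the target alone.

**Lemma 3.3.** *If a preflow $(u,y)$ follows $\pi$, then $F_p\big(r^\top u-H\operatorname{viol}_p(u,y);\pi\big)\le\operatorname{cost}(y)$.*

## 4. Limits of Sampling

### 4.1. Adaptive Designs

**Theorem 4.1.** *Fix $q\in[1,\infty]$, $\gamma\in(0,1)$ and $0<\varepsilon\le\gamma^2/100$. For all sufficiently large $S$, all $A\ge2$ and all $\rho\ge1$, we have $n_{\rm ada}=\Omega(SA)$. If $q>1$, then also*

$$
n_{\rm ada}=\Omega\left(\frac{S^2A}{\rho^b\,\Gamma\,\log^3(SA)}\right),
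$$

*where $\Gamma=\min\{A,A^{b-1},\rho^q\}$ for $q<\infty$ and $\Gamma=1$ for $q=\infty$.*

In the instances behind the second bound, all policies have the same nominal return. A good action concentrates on a small fraction of the rewarding states, whereas a bad action spreads thinly over nearly all of them. Relying on bad actions is expensive because each state has its own fragility variable. The proof must also rule out two ways of exploiting the norm: randomizing over many unexamined actions, and concentrating on a few examined ones.

### 4.2. Fixed Designs

Given an empirical kernel $\hat p$, the *guarded empirical RSMDP* solves (1) with center $\hat p$ and target $\tau-\varepsilon/2$. It returns the resulting policy if $F_{\hat p}(\tau-\varepsilon/2)\le SH/\rho$. Otherwise it returns a policy that is optimal at every state of the NMDP with kernel $\hat p$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, for every $q\in[1,\infty]$,*

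$$n_{\rm fix}=\tilde\Theta\big(SA+S^2A/\rho\big).$$

*The guarded empirical RSMDP attains the upper bound with $\mathcal O((1+S/\rho)\log(SA))$ samples per pair.*

Thus no other use of a fixed design improves on the guarded model by more than logarithmic factors in the worst case.

## 5. First-Order Method

The lower bound in Theorem 4.2 hides one heavily used state among many. An adaptive method can find it by sampling pairs in proportion to their current flow. We first maximize the return under a fragility budget $K>0$, and then search over $K$.

### 5.1. Solving for a Given Budget via Multiplicative Weights

Let $\Phi(K)$ be the largest return of a flow for $p$ with cost at most $K$. For $b<\infty$, let $\phi(y,k)=y^b/k^{b-1}$, extended to $k=0$ by its limit. For $b=\infty$, let $\phi(y,k)$ be $0$ if $y\le k$ and $+\infty$ otherwise. In both cases $\phi$ is convex and positively homogeneous.

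Fix $\alpha\in(0,1/4]$. The multipliers $\omega=(v,\lambda)$ of the flow and budget constraints lie in $\mathcal W=[0,H]^S\times[\alpha,H]$. For an empirical row $f$, define

$$
h(u_i,k;f,\omega)=\sum_j\ \max_{0\le y_j\le\gamma u_i}\Big\{f_jv_jy_j-\frac\lambda K\phi(y_j,k_j)\Big\}.\tag{2}
$$

We take $y_j=0$ when $f_j=0$. Otherwise a maximizer is $\min\{\gamma u_i,\,k_j(Kf_jv_j/(b\lambda))^{1/(b-1)}\}$ for $1<b<\infty$. It is $\gamma u_i\mathbf 1[Kf_jv_j>\lambda]$ for $b=1$, and $\min\{\gamma u_i,k_j\}$ for $b=\infty$.

We add a dummy pair $0$, with $r_0=v_{s(0)}=0$ and $f=0$, so that $u$ can sum to exactly $H$. Iteration $t$ draws a state $s$, a pair $i$ and an empirical row $f$. With $y$ the maximizer in (2) at $(u_i^t,k^t,\omega^t)$, it forms

$$
\begin{aligned}
G_t(u,k)&=\frac H{u^t_i}\Big[(H+r_i-v^t_{s(i)})u_i+h(u_i,k;f,\omega^t)\Big],\\
\ell_t(\omega)&=v_s+\lambda+H(r_i-v_{s(i)})+\frac H{u_i^t}\sum_j\Big(f_jv_jy_j-\frac\lambda K\phi(y_j,k^t_j)\Big).
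\end{aligned}
$$

> **Algorithm 1** Sampling Primal-Dual Algorithm for Budget $K$
>
> **Input:** $\alpha\in(0,1/4]$, $\delta\in(0,1)$. Set $m=SA+1$, $T=\lceil m\ln m/\alpha^4\rceil$, $B=3H^2m/\alpha$ and $N=\max\{1,\lceil2S/(\delta^3\rho^b)\rceil\}$. Start with uniform $\zeta\in\Delta^m$, uniform $\chi\in\Delta^S$ and any $\omega^1\in\mathcal W$.
>
> **for** $t=1$ **to** $T$ **do**
>
> 1. *Sampling.* Set $u^t=H((1-\alpha)\zeta+\alpha\mathbf e/m)$ and $k^t=K((1-\alpha)\chi+\alpha\mathbf e/S)$. Draw $s\sim d$ and $i\sim u^t/H$. If $i\ne0$, let $f$ be the empirical distribution of $N$ new samples from $p_i$.
> 2. *Primal update.* Take a supergradient $(g^u,g^k)$ of $G_t$ at $(u^t,k^t)$. Multiply $\zeta_i$ by $1+\alpha Hg^u_i/B$ and each $\chi_j$ by $1+\alpha Kg^k_j/B$, and normalize.
> 3. *Dual update.* Let $\omega^{t+1}$ be the projection of $\omega^t-\frac{\alpha\sqrt{S+1}}{5H\sqrt T}\nabla\ell_t$ onto $\mathcal W$.
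>
> **Output:** The policy $\pi$ followed by $\bar u=\frac1T\sum_tu^t$, and $\hat\tau=\frac1T\sum_t\ell_t(\omega^t)$.

When $N\ll S$, an empirical row can look far more concentrated than the true row, so (2) can understate the fragility. Lemma A.3 shows that our choice of $N$ limits this effect to a factor $\rho$, and that no such effect arises for $q=1$.

**Proposition 5.1.** *There is a random variable $\Xi\ge0$, whose mean is at most an absolute constant times $\alpha H^3$, such that*

$$\hat\tau\ge\Phi(K)-\Xi\qquad\text{and}\qquad F_p(\hat\tau-\Xi-2\delta H^2;\pi)\le\rho K .$$

### 5.2. Choosing the Budget via Geometric Search

Running Algorithm 1 on a geometric grid of budgets gives the upper bound.

**Theorem 5.2.** *For all $q\in[1,\infty]$, $\rho\ge1$ and $\varepsilon\in(0,1]$, a $(\rho,\varepsilon)$-satisficing policy can be found with probability at least $2/3$ using*

$$\big(SA+S^2A/\rho^b\big)\cdot\operatorname{poly}\big(H,1/\varepsilon,\log(SA)\big)$$

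*samples and arithmetic operations, where a real power counts as one operation.*

**Corollary 5.3.** *Under the assumptions of Theorem 4.1, $n_{\rm ada}=\tilde\Theta(SA+S^2A/\rho^b)$ if $q\in\{1,\infty\}$, if $A=\mathcal O(1)$, or if $\rho=\mathcal O(1)$.*

The corollary follows because in each case either $q=1$ or $\Gamma=\mathcal O(1)$. For the $L_\infty$-norm, it shows that $\tilde{\mathcal O}(SA)$ samples cannot guarantee an inflation below $S/\operatorname{polylog}(SA)$.

## 6. Conclusion and Future Work

We have quantified the fragility that must be given up when an RSMDP is solved from limited data, at a fixed discount factor and a fixed small slack. For fixed designs, the trade-off is the same for all $L_q$-norms, and the guarded empirical model is optimal up to logarithmic factors. For adaptive designs, the norm matters: the $L_1$-norm is the only $L_q$-norm for which a constant inflation can be guaranteed from $\tilde{\mathcal O}(SA)$ samples. The adaptive rate remains open when $1<q<\infty$ and both $A$ and $\rho$ grow. There our bounds differ by at most the factor $\Gamma$, up to logarithms.

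## References

Arora, S., Hazan, E., and Kale, S. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Azar, M. G., Munos, R., and Kappen, H. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

Clavier, P., Le Pennec, E., and Geist, M. Towards minimax optimality of model-based robust reinforcement learning. In *UAI*, 2024.

Jin, Y. and Sidford, A. Efficiently solving MDPs with stochastic mirror descent. In *ICML*, 2020.

Li, Z., Xu, Y., and Zhan, R. Statistical properties of robust satisficing. In *ICML*, 2024.

Li, Z., Mao, X., Xu, Y., and Zhan, R. Statistical properties of robust learning under distributional shifts. arXiv:2608.13133, 2026.

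Long, D. Z., Sim, M., and Zhou, M. Robust satisficing. *Operations Research*, 71(1):61–82, 2023.

Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3):813–842, 2009.

Ruan, H., Zhou, S., Chen, Z., and Ho, C. P. Robust satisficing MDPs. In *ICML*, 2023.

Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.

Singh, S. and Yee, R. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

Valiant, G. and Valiant, P. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

Vaswani, S., Yang, L., and Szepesvári, C. Near-optimal sample complexity bounds for constrained MDPs. In *NeurIPS*, 2022.

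Wang, M. Randomized linear programming solves the discounted Markov decision problem in nearly-linear (sometimes sublinear) running time. arXiv:1704.01869, 2017.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720, 2016.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883, 2019.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A. Technical Results and Proofs

### A.1. Proofs of Results in Section 3

**Proof of Proposition 3.2** Fix $j$. For $p'\in\mathcal P$, let $z_i=(p_{ij}-p'_{ij})_+\in[0,p_{ij}]$. If $z_i>0$, the other entries of $p'_i-p_i$ sum to $z_i$, so $\|p'_i-p_i\|_q\ge cz_i$. Hence $\|p'-p\|_q\ge c\|z\|_q$. Conversely, every such $z$ is realized with equality by removing $z_i$ from $p_{ij}$ and spreading it evenly over the other states.

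The $j$-th constraint of (1) therefore says that $x_j(u)-d_j$ is at most

$$
\begin{aligned}
\min_{0\le z_i\le p_{ij}}\Big\{\gamma\sum_i(p_{ij}-z_i)u_i+ck_j\|z\|_q\Big\}
&=\min_z\max_{y\ge0,\ \|y\|_b\le ck_j}\sum_i\big(\gamma u_ip_{ij}+(y_i-\gamma u_i)z_i\big)\\
&=\max_{y\ge0,\ \|y\|_b\le ck_j}\sum_ip_{ij}\min\{y_i,\gamma u_i\}.
\end{aligned}
$$

The last step is the minimax theorem. We may restrict to $y\le\gamma u$, and minimizing over $k$ gives the claim. □

**Proof of Lemma 3.3** Let $x=x(u)$, and let $\xi\ge0$ be the vector of violations. Define $P_{js}=\sum_ap_{(s,a)j}\,y_{(s,a)j}/x_s$, with $P_{js}=0$ if $x_s=0$. The columns of $P$ sum to at most $\gamma$, and $x\le d+Px+\xi$.

Let $z=\sum_{l\ge0}P^l\xi$ and $x'=(x-z)_+$. Then $\|z\|_1\le H\|\xi\|_1$ and $x-z\le d+P(x-z)\le d+Px'$. Hence $x'\le d+Px'$. Multiply the entries of $u$ and $y$ whose pair belongs to state $s$ by $x'_s/x_s$. The result is a flow that follows $\pi$. Its cost has not increased, and its return has dropped by at most $\|z\|_1$. □

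### A.2. Proofs of Results in Section 4

Throughout, $\eta=1/200$, $L=\lceil4\log_2(SA)\rceil$ and $M=\lfloor(S-1)/2\rfloor\ge S/3$. We use the following Chernoff bounds for a sum of independent variables in $[0,\bar X]$. If its mean is at most $\mu$, it exceeds $2\mu$ with probability at most $e^{-\mu/(3\bar X)}$. If its mean is $\mu$, it falls below $\mu/2$ with probability at most $e^{-\mu/(8\bar X)}$.

**Lemma A.1.** *Let $R\ge2$ and $\bar X=4RL^2/\eta$. There are distributions $\nu_{\rm G},\nu_{\rm B}$ on $[0,\bar X]$ with mean $1$ and equal moments up to order $L$, such that $\nu_{\rm G}$ has no mass in $(0,R)$ and*

$$\mathbb E_{\rm G}\big[X\mathbf 1[X\ne R]\big]\le\eta,\qquad \mathbb E_{\rm B}\big[X\mathbf 1[X\ne1]\big]\le\eta .$$

**Proof** Let $Q(x)=T_L\big((\bar X+R-2x)/(\bar X-R)\big)$, where $T_L$ is the Chebyshev polynomial. There are nodes $R=x_0<\dots<x_L=\bar X$ with $Q(x_l)=(-1)^l$. Lagrange interpolation gives $P(1)=\sum_lw_lP(x_l)$ for every polynomial $P$ of degree at most $L$, where

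$$w_l=\prod_{l'\ne l}\frac{x_{l'}-1}{x_{l'}-x_l}.$$

Thus $w_l$ has sign $(-1)^l$, $w_0\ge1$ and $\sum_lw_l=1$. Since $T_L(1+t)\le\cosh(L\sqrt{2t})\le e^{L^2t}$ for $t\ge0$,

$$\sum_l|w_l|=Q(1)\le T_L(1+\eta/L^2)\le1+2\eta .$$

Hence $W=\sum_{l\text{ even}}w_l\le1+\eta$. The probability measures

$$\mu_{\rm G}=\frac1W\sum_{l\text{ even}}w_l\delta_{x_l},\qquad\mu_{\rm B}=\frac1W\Big(\delta_1+\sum_{l\text{ odd}}|w_l|\delta_{x_l}\Big)$$

have equal moments up to order $L$. They put mass at least $1-\eta$ on $R$ and on $1$, respectively. For each of them, set $\nu(\{x\})=\mu(\{x\})/x$ for $x\ge1$ and put the remaining mass on $0$. □

A *good row* on $M$ states is obtained by drawing $X_1,\dots,X_M$ independently from $\nu_{\rm G}$ and normalizing. If all $X_j$ vanish, the row is uniform. A *bad row* uses $\nu_{\rm B}$ instead. An entry is *typical* if $X_j=R$ in a good row, or if $X_j=1$ in a bad row.

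A row is *regular* if $M/2\le\sum_jX_j\le2M$ and its atypical $X_j$ sum to at most $2\eta M$. In a regular row, each probability is at most $2X_j/M$, and the atypical entries have total probability at most $4\eta$. A regular good row has at most $2M/R$ positive entries.

**Lemma A.2.** *Suppose that $M\ge CRL^3$ for a sufficiently large absolute constant $C$, and let $N=\lfloor LM/(48\bar X)\rfloor=\Theta(M/(RL))$. A row of either type is regular with probability at least $1-(SA)^{-2}$. The laws of $N$ samples from a random good row and from a random bad row are within total variation distance $(SA)^{-2}$.*

**Proof** Regularity follows from the Chernoff bounds, since $M/\bar X\ge C\eta L/4$.

Let $t=L/(12\bar X)$, and first draw a Poisson number of samples with mean $t\sum_jX_j$. The counts of the $M$ states are then independent mixtures of $\operatorname{Poisson}(tX_j)$ laws. Given the counts, the samples are in uniformly random order.

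Expand $e^{-tX}$ in the Poisson probabilities and use the equal moments. For one state, the two mixtures are within $L_1$-distance

$$\sum_{l>L}\frac{(2t\bar X)^l}{l!}\le\sum_{l>L}(e/6)^l\le2^{-L}.$$

Under either type, fewer than $N$ samples are drawn with probability at most $e^{-M/(8\bar X)}+e^{-tM/16}$. The required distance is thus at most $M2^{-L}+2e^{-M/(8\bar X)}+2e^{-tM/16}\le(SA)^{-2}$. □

Both lower bounds use $M$ *sources*, $M$ *goals* and one or two *sinks*. The initial distribution is uniform. The reward is $1$ at goals and $0$ elsewhere. All actions at goals and sinks lead to a fixed sink. The return of a flow is then at most $M/S+D$, where

$$D=\sum_{j\text{ a goal}}\ \sum_ip_{ij}y_{ij}.$$

**Proof of Theorem 4.1** Choose $\theta\in[1/A,1/2]$, and let $g=\theta A$ and $U=\gamma M/S\ge\gamma/3$. Each source row independently has type good with probability $\theta$ and type bad otherwise. The rows themselves are specified below. No row leads to a source, so a flow that follows $\pi$ has $y_{(s,a)j}\le\gamma\pi_{s,a}/S$ at every source $s$.

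Set $\tau=M/S+0.6U$. Since $\varepsilon\le0.03U$, a successful policy must admit a flow with

$$D\ge0.57U\qquad\text{and}\qquad\operatorname{cost}(y)\le\rho F_p(\tau).\tag{3}$$

*Step 1: What an algorithm can learn.* Suppose that the rows are independent and that the laws of their first $N$ samples under the two types are within distance $(SA)^{-2}$. Consider an algorithm that draws at most $\beta MA(N+1)$ samples and outputs $\pi$. Call a row *opened* if it is sampled more than $N$ times, so that at most $\beta MA$ rows are opened. We claim that, for large $S$, the following hold together with probability at least $0.9$.

- (E1) At least $0.6M$ sources have at least $g/8$ good rows.
- (E2) The set $O$ of opened good rows satisfies $|O|\le20\beta gM$.
- (E3) The sum of $\pi_{s,a}$ over unopened good rows is at most $0.51M$.

A source has fewer than $g/8$ good rows with probability at most $1/e$. For $g\le8$ this follows from $(1-\theta)^A\le1/e$, and for $g>8$ from Chebyshev's inequality. Hoeffding's inequality gives (E1) with probability $1-o(1)$.

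For the other two events, give each row an infinite list of samples. Modify the experiment so that the first $N$ entries always have the bad law, while the rest retain their conditional law given the type and those entries. This changes the joint law of types and lists by at most $1/(SA)$ in total variation.

In the modified experiment, reveal all initial segments at the start, and reveal the type and full list of a row when it is opened. Given everything revealed, the unopened rows remain independently good with probability $\theta$. Hence $\mathbb E|O|\le\beta gM$, and (E2) fails with probability at most $0.05$. Given the final history, the sum in (E3) has $M$ independent terms in $[0,1]$, one per source, each with mean at most $1/2$. Hoeffding's inequality completes the claim.

By (E3), unopened good rows contribute at most $0.51U$ to $D$. By (E2), opened good rows contribute at most

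$$\gamma|O|/S\le20\beta gU.\tag{4}$$

*Step 2: The bound $\Omega(SA)$.* Let good rows lead to a fixed goal and bad rows to a sink. Take $\theta=1/A$, $N=0$ and $\beta=\eta/20$. Under (E1)–(E3) the promise $\tau\le\mathrm Z_{\rm N}(p)$ holds, but $D\le(0.51+\eta)U$. The algorithm thus fails on a valid instance with probability at least $0.9$, and $n_{\rm ada}>\beta MA$.

*Step 3: The optimal fragility.* Now let $q>1$ and $R=(16\rho\,\theta^{-1/q}/\eta)^b$, and assume $M\ge CRL^3$. Use the good and bad rows of Lemma A.2, supported on the goals, with the $N$ given there. The promise on $\tau$ always holds. Let $\beta=\eta/(20g)$ if $q=\infty$, and otherwise let

$$\beta=\max\Big\{\frac\eta{20g},\ \frac\eta{40}\Big(\frac\eta{16\rho}\Big)^q\Big\}.$$

With probability $1-o(1)$, all source rows are regular and the following holds.

- (E4) For every set $J$ of at most $\eta M$ goals, $\sum_s\max_a\sum_{j\in J}X_{(s,a)j}\le2\eta M^2$.

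To see (E4), condition on the types. There are at most $(2A)^M$ choices of $J$ and of one action per source. Each violates the bound with probability at most $e^{-\eta M^2/(3\bar X)}$, which suffices for large $C$.

Assume all these events. At each source in (E1), split the mass $1/S$ evenly among its good rows, and set $y_{ij}=\gamma u_i$ on their supports. Let each goal use all of its available mass, and set all other variables to zero. This is a flow with return at least $\tau$. By Hölder's inequality,

$$
F_p(\tau)\le M^{1/q}\Big(\sum_{i,j}y_{ij}^b\Big)^{1/b}\le M^{1/q}\,\frac\gamma S\Big(M\Big(\frac g8\Big)^{1-b}\frac{2M}R\Big)^{1/b}\le\bar K:=8Ug^{-1/q}\Big(\frac MR\Big)^{1/b}.
$$

*Step 4: The returned policy.* Take any flow that follows $\pi$ and has cost at most $\rho\bar K$. Apart from unopened good rows, three kinds of entries contribute to $D$.

First, atypical entries contribute at most $4\eta U$.

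Second, typical entries of bad rows have probability at most $2/M$. By Hölder's inequality in each column, they contribute at most

$$\frac2M(MA)^{1/q}\rho\bar K=16\rho U\theta^{-1/q}R^{-1/b}=\eta U.$$

Third, consider the typical entries of rows in $O$. If $\beta=\eta/(20g)$, they contribute at most $\eta U$ by (4). Otherwise, let $n_j$ be their number in column $j$, and let $J=\{j:n_j>2|O|/(\eta R)\}$. Since $\sum_jn_j\le2M|O|/R$, we have $|J|\le\eta M$. By (E4), the columns in $J$ contribute at most $(\gamma/S)(2/M)\cdot2\eta M^2=4\eta U$. By Hölder's inequality and (E2), the other columns contribute at most

$$\frac{2R}M\Big(\frac{40\beta gM}{\eta R}\Big)^{1/q}\rho\bar K=16\rho U\Big(\frac{40\beta}\eta\Big)^{1/q}=\eta U .$$

In total $D\le(0.51+10\eta)U=0.56U$, so (3) cannot hold. The algorithm fails with probability at least $0.8$ for large $S$. Hence $n_{\rm ada}>\beta MAN$, which gives

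$$n_{\rm ada}=\Omega\big(\beta S^2A/(RL^3)\big).$$

If $M<CRL^3$, the same bound follows from Step 2.

Finally, $\theta=1/A$ gives $\beta=\Omega(1)$ and $R=\mathcal O(\rho^bA^{b-1})$. For $q<\infty$, $\theta=1/2$ gives $\beta=\Omega(\max\{1/A,\rho^{-q}\})$ and $R=\mathcal O(\rho^b)$. The better of these choices proves the theorem. □

**Proof of Theorem 4.2** *Lower bound.* Let $R=60\rho/\gamma$. If $M<CRL^3$, the bound $\Omega(SA)$ suffices. Otherwise take $N$ from Lemma A.2.

Divide the actions at each source into $\lfloor A/2\rfloor$ disjoint couples. Choose a source $s^*$ and one of its couples uniformly. One action of this couple, chosen by a fair coin, receives a good row on the goals, and the other receives a bad row. The remaining actions at $s^*$ lead to a sink. All actions at the other sources lead to $s^*$.

Let $U=\gamma(1+\gamma(M-1))/S\ge\gamma^2/3$ and $\tau=M/S+U=\mathrm Z_{\rm N}(p)$. Every flow has $x_{s^*}(u)\le U/\gamma$. Suppose that both rows are regular. Routing everything through the good action gives

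$$F_p(\tau)\le U/\gamma+2UM/R\le3UM/(\gamma R).$$

Let $\pi_{\rm G}$ be the probability that a policy assigns to the good action. A flow that follows this policy and has cost at most $\rho F_p(\tau)$ satisfies

$$D\le\pi_{\rm G}U+4\eta U+\frac2M\rho F_p(\tau)\le(\pi_{\rm G}+0.12)U.$$

Success requires $D\ge0.97U$, and hence $\pi_{\rm G}>1/2$.

Suppose a fixed design draws at most $M\lfloor A/2\rfloor N/20$ samples. With probability at least $0.95$, the hidden couple receives at most $N$ of them. In that case, the laws of the data under the two coin outcomes are within distance $2(SA)^{-2}$. The success probability is therefore at most $0.55+o(1)<2/3$. Thus $n_{\rm fix}=\Omega(S^2A/(\rho L))$ in this case.

*Upper bound.* Let $\delta=\varepsilon/(10H^3)$, $K_0=SH/\rho$ and $\Lambda=C'\ln(SA)/\delta^2$, where $C'$ is a large absolute constant. Draw $N=\lceil\Lambda(1+K_0)/\delta\rceil$ samples per pair. Let $(u^*,y^*)$ attain $K^*=F_p(\tau)$, and let $v^*$ be the optimal nominal value function of $p$. Each of the following holds with probability at least $0.95$.

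- (F1) For all sets $I$ of pairs and $J$ of states, $\sum_{i\in I,j\in J}(\hat p_{ij}-p_{ij})\le\delta|I|+\delta|J|/(1+K_0)$.
- (F2) For all $i,j$, $\hat p_{ij}\le(1+\delta)p_{ij}+\Lambda/N$.
- (F3) If $K^*\le K_0$, then $\operatorname{viol}_{\hat p}(u^*,y^*)\le\delta H$.
- (F4) For all $i$, $|(\hat p_i-p_i)^\top v^*|\le\delta H$.

For nonempty $I$ and $J$, Hoeffding's inequality bounds the failure probability in (F1) by $e^{-2\delta^2\Lambda(|I|+|J|)}$. There are at most $(SA)^{|I|+|J|}$ choices of each size, so a union bound applies. Events (F2) and (F4) follow from the inequalities of Bernstein and Hoeffding. Event (F3) follows from Markov's inequality and

$$\mathbb E\sum_j\Big|\sum_i(\hat p_{ij}-p_{ij})y^*_{ij}\Big|\le\sum_j\Big(\frac{\|y_j^*\|_\infty\sum_ip_{ij}y^*_{ij}}N\Big)^{1/2}\le\sqrt{K_0H/N}.$$

Assume all four events. We claim that every flow $(u,y)$ for $\hat p$ with cost $K\le K_0$ yields a preflow $(u,y')$ with

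$$\operatorname{cost}(y')\le\rho K,\qquad\operatorname{viol}_p(u,y')\le5\delta H.\tag{5}$$

If $\rho<2$, then (F1) with $I=\{i\}$ gives $\sum_j(\hat p_{ij}-p_{ij})_+\le3\delta$, and $y'=y$ works.

If $\rho\ge2$, let $\kappa_j\ge0$ be the least number with $\sum_i(y_{ij}-\kappa_j)_+\le2H/\rho$, and set

$$y'_{ij}=\min\{\gamma u_i,\kappa_j\}+(y_{ij}-\kappa_j)_+ .$$

Then $y_{ij}\le y'_{ij}\le\gamma u_i$ and $\kappa_j\le\|y_j\|_\infty$. If $b<\infty$ and $\kappa_j>0$, the inequality defining $\kappa_j$ is an equality, so

$$\sum_i\min\{\gamma u_i,\kappa_j\}^b\le\kappa_j^{b-1}H\le\frac\rho2\|y_j\|_b^b .$$

Hence $\|y'_j\|_b\le(1+\rho/2)\|y_j\|_b\le\rho\|y_j\|_b$. If $b=\infty$ or $\kappa_j=0$, then $\|y'_j\|_b=\|y_j\|_b$.

For the violation, let $J$ be the set of violated states. Since $(u,y)$ is a flow for $\hat p$ and $y'\ge y$, the violation is at most $\sum_{j\in J}\sum_i(\hat p_{ij}-p_{ij})y'_{ij}$. By (F1), the first part of $y'$ contributes

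$$\int_0^\infty\sum_{i:\,\gamma u_i>t}\ \sum_{j\in J:\,\kappa_j>t}(\hat p_{ij}-p_{ij})\,\mathrm dt\le\delta H+\frac{\delta K}{1+K_0}\le\delta H+\delta .$$

By (F2), the second part contributes at most $\delta H+(\Lambda/N)\cdot2SH/\rho\le\delta H+2\delta$. This proves (5).

Let $\hat K=F_{\hat p}(\tau-\varepsilon/2)$. By (F3) and Lemma 3.3, $K^*\le K_0$ implies $\hat K\le K^*$. So if $\hat K\le K_0$, then $\hat K\le K^*$ whether or not $K^*\le K_0$. In this case, (5) and Lemma 3.3 give $F_p(\tau-\varepsilon;\pi)\le\rho K^*$ for the returned policy $\pi$.

If $\hat K>K_0$, then $K^*>K_0$. By (F4) and contraction, the optimal action-value functions of $p$ and $\hat p$ differ by at most $\delta H^2$. A greedy policy for an action-value function with error $t$ loses at most $2Ht$ (Singh & Yee, 1994). The fallback policy therefore has return at least $\tau-\varepsilon$. Its occupancy measure $u$, with $y_{ij}=\gamma u_i$, is a flow of cost at most $SH\le\rho K^*$. □

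### A.3. Proofs of Results in Section 5

Let $f_i$ denote the empirical distribution of $N$ samples from $p_i$, with $N$ as in Algorithm 1.

**Lemma A.3.** *Let $u\ge0$ with $\mathbf e^\top u\le H$, and let $k>0$ with $\mathbf e^\top k=K$. Let $Y_{ij}\in[0,\gamma u_i]$ be functions of $f_i$ such that $E=\frac1K\sum_{i,j}\mathbb E\,\phi(Y_{ij},k_j)$ is finite. Then there is a preflow $(u,y)$ with*

$$\operatorname{cost}(y)\le\rho K\max\{1,E\},\qquad\sum_{i,j}\big(\mathbb E[f_{ij}Y_{ij}]-p_{ij}y_{ij}\big)_+\le2\delta H.$$

**Proof** If $b=\infty$, then $Y_{ij}\le k_j$ almost surely. Take $y_{ij}=\mathbb E[f_{ij}Y_{ij}]/p_{ij}$, or $0$ if $p_{ij}=0$.

Now let $b<\infty$. Hölder's inequality gives

$$\sum_j\Big(\sum_i\mathbb EY_{ij}^b\Big)^{1/b}\le(KE)^{1/b}K^{1/q}\le K\max\{1,E\}.$$

For the cost bound, it thus suffices to ensure $y_{ij}^b\le\rho^b\,\mathbb EY_{ij}^b$.

If $\rho^b\le2/\delta$, then $N\ge S/\delta^2$. Take $y_{ij}=\mathbb EY_{ij}$. Jensen's inequality gives the cost bound, and the second sum in the lemma is at most $\sum_iu_i\,\mathbb E\|f_i-p_i\|_1\le H\sqrt{S/N}\le\delta H$.

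If $\rho^b>2/\delta$, let $a_{ij}=(p_{ij}+1/N)/\delta$. Set $y_{ij}=0$ when $p_{ij}<\delta/S$, and otherwise set

$$y_{ij}=\mathbb E\big[f_{ij}\mathbf 1[f_{ij}\le a_{ij}]\,Y_{ij}\big]/p_{ij}.$$

The entries set to zero have total probability at most $\delta$ in each row. Also $\mathbb Ef_{ij}^2\le p_{ij}(p_{ij}+1/N)$, so $\mathbb E[f_{ij}\mathbf 1[f_{ij}>a_{ij}]]\le\delta p_{ij}$. The second sum is therefore at most $2\delta H$.

For the remaining entries, the weight $f_{ij}\mathbf 1[f_{ij}\le a_{ij}]/p_{ij}$ has mean at most one. By Jensen's inequality,

$$y_{ij}^b\le\frac{a_{ij}}{p_{ij}}\,\mathbb EY_{ij}^b\le\Big(\frac1\delta+\frac S{\delta^2N}\Big)\mathbb EY_{ij}^b\le\rho^b\,\mathbb EY_{ij}^b .\qquad\square$$

**Proof of Proposition 5.1** Constants in this proof are absolute, and $\mathbb E_t$ denotes expectation given the history before iteration $t$. We use two standard bounds, both valid for arbitrary sequences.

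- With gains in $[0,B]$ on at most $m$ coordinates, the multiplicative update in Algorithm 1 earns at least $1-\alpha$ times the gain of any fixed distribution, minus $B\ln m/\alpha$ (Arora et al., 2012).
- On a convex set of diameter at most $D_0$, projected gradient descent with gradient norms at most $G_0$ and stepsize $D_0/(G_0\sqrt T)$ has regret at most $D_0G_0\sqrt T$ (the fixed-stepsize form of the bound of Zinkevich, 2003).

*Step 1: The primal update.* The function $h$ is concave, positively homogeneous and non-decreasing in $(u_i,k)$, with $0\le h\le Hu_i$. So $G_t$ is also concave, homogeneous and non-decreasing. As $(u^t,k^t)>0$, its supergradient is non-negative and satisfies

$$G_t(u,k)\le\langle g^u,u\rangle+\langle g^k,k\rangle\quad\text{for all }(u,k)\ge0,$$

with equality at $(u^t,k^t)$. Since $G_t(u^t,k^t)\le3H^2$, $u_i^t\ge\alpha H/m$ and $k_j^t\ge\alpha K/S$, the gains $Hg_i^u$ and $Kg^k_j$ lie in $[0,B]$.

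Let $(u^*,y^*)$ attain $\Phi(K)$, and choose $u_0^*$ so that $u^*$ sums to $H$. Choose $k^*_j\ge\|y^*_j\|_b$ with sum $K$, so that $\sum_{i,j}\phi(y^*_{ij},k^*_j)\le K$. The multiplicative weights bound gives

$$\sum_tG_t(u^t,k^t)\ge(1-\alpha)^2\sum_tG_t(u^*,k^*)-2B\ln m/\alpha.$$

Note that $\ell_t(\omega^t)=v^t_s+\lambda^t-H^2+G_t(u^t,k^t)$. With $Z_t=v_s^t+\lambda^t-H^2+G_t(u^*,k^*)$, we obtain

$$\hat\tau\ge\frac1T\sum_tZ_t-\mathcal O(\alpha H^2).$$

Substituting $y^*$ in (2) shows that

$$\mathbb E_tZ_t\ge r^\top u^*+\sum_jv^t_j\Big(d_j-x_j(u^*)+\sum_ip_{ij}y^*_{ij}\Big)+\lambda^t\Big(1-\frac1K\sum_{i,j}\phi(y^*_{ij},k^*_j)\Big)\ge\Phi(K).$$

Moreover, $0\le G_t(u^*,k^*)\le2B$ and $\mathbb E_tG_t(u^*,k^*)\le3H^2$. So $Z_t$ has conditional variance $\mathcal O(BH^2)$, and

$$\mathbb E\Big|\frac1T\sum_t(Z_t-\mathbb E_tZ_t)\Big|=\mathcal O\big(H\sqrt{B/T}\big)=\mathcal O(\alpha H^2).$$

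Hence $\hat\tau\ge\Phi(K)-\Xi_1$ for some $\Xi_1\ge0$ with mean $\mathcal O(\alpha H^2)$.

*Step 2: The dual update.* The function $\ell_t$ is affine. Its constant term is at most $H$, and its gradient in $v$ has $L_1$-norm at most $3H$. Since $h\ge0$, we have $(\lambda^t/K)\sum_j\phi(y_j,k_j^t)\le Hu_i^t$. Its derivative in $\lambda$ is thus at most $H^2/\alpha$ in absolute value. The whole coefficient vector has Euclidean norm at most $5H^2/\alpha$.

The set $\mathcal W$ has diameter at most $H\sqrt{S+1}$, so the regret bound gives

$$\hat\tau\le\min_{\omega\in\mathcal W}\frac1T\sum_t\ell_t(\omega)+5\alpha H^3 .$$

By the Cauchy–Schwarz inequality and the orthogonality of martingale differences,

$$\mathbb E\max_{\omega\in\mathcal W}\Big|\frac1T\sum_t(\ell_t-\mathbb E_t\ell_t)(\omega)\Big|\le H\sqrt{S+2}\cdot\frac{5H^2}{\alpha\sqrt T}=\mathcal O(\alpha H^3).$$

For every pair $i$, let $Y^t_{ij}$ be the maximizer in (2) at $(u_i^t,k^t,\omega^t)$, viewed as a function of the empirical row. Let $\bar Y$ and $\bar k$ be the averages over $t$. Below, expectations involving $\bar Y$ are over fresh rows $f_i$ only.

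Put $E=\frac1K\sum_{i,j}\mathbb E\,\phi(\bar Y_{ij},\bar k_j)$ and $\xi_j=x_j(\bar u)-d_j-\sum_i\mathbb E[f_{ij}\bar Y_{ij}]$. Convexity of $\phi$ shows that $E$ is finite and that

$$\frac1T\sum_t\mathbb E_t\ell_t(\omega)\le r^\top\bar u-v^\top\xi+\lambda(1-E).$$

Choose $v_j=H\mathbf 1[\xi_j>0]$, and choose $\lambda=H$ if $E>1$ and $\lambda=\alpha$ otherwise. Then

$$\hat\tau\le r^\top\bar u-H\sum_j(\xi_j)_+-H(E-1)_++\Xi_2\tag{6}$$

for some $\Xi_2\ge0$ with mean $\mathcal O(\alpha H^3)$.

*Step 3: Recovering a flow.* Lemma A.3 gives a preflow $(\bar u,y)$ with cost at most $\rho K\max\{1,E\}$ and violation at most $\sum_j(\xi_j)_++2\delta H$. Repair it by Lemma 3.3, and divide the resulting flow by $\max\{1,E\}$. The division reduces the return by at most $H(E-1)_+$. By (6), we obtain a flow that follows $\pi$, has cost at most $\rho K$, and has return at least $\hat\tau-\Xi_2-2\delta H^2$. Take $\Xi=\Xi_1+\Xi_2$. □

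**Proof of Theorem 5.2** Let $\tau_0=\sum_sd_s\max_ar_{s,a}$. If $\tau-\varepsilon\le\tau_0$, return a policy that maximizes the immediate reward. It has a flow with $y=0$ and return $\tau_0$.

Otherwise let $K^*=F_p(\tau)$. Every flow has return at most $\tau_0+SA\cdot\operatorname{cost}(y)$ and cost at most $SH$. Hence $\varepsilon/(SA)\le K^*\le SH$. Let $\mathcal K$ be the geometric grid in this interval that starts at its left endpoint and has ratio $1+\varepsilon/(4H)$.

Run Algorithm 1 for each $K\in\mathcal K$, with $\delta=\varepsilon/(8H^2)$ and with $\alpha$ a sufficiently small absolute constant times $\varepsilon/(H^3|\mathcal K|)$. By Markov's inequality, with probability at least $2/3$ every run has $\Xi\le\varepsilon/4$. Return the policy of the smallest budget whose run has $\hat\tau\ge\tau-\varepsilon/2$.

Let $K^\circ$ be the largest grid point that does not exceed $K^*$. Scaling an optimal flow gives $\Phi(K^\circ)\ge\tau-\varepsilon/4$, so the run for $K^\circ$ passes the test. The selected budget is therefore at most $K^*$, and Proposition 5.1 gives $F_p(\tau-\varepsilon;\pi)\le\rho K^*$.

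The number of samples is at most $|\mathcal K|TN$, which has the stated order. Each iteration changes $\mathcal O(N)$ unnormalized weights and multipliers, each by a closed-form expression. Binary trees of partial sums support these changes and the draws of $s$ and $i$ in $\mathcal O(N\log(SA))$ operations. To compute $\bar u$, keep a running sum of the reciprocal normalizer of $\zeta$, and update a coordinate of the average only when its weight changes and at termination. The operation count thus has the stated order as well. □

## B. Limitations

The dependence of our upper bounds on $H$ and $1/\varepsilon$ is a polynomial of high degree, and we make no claim about practical running times. The lower bounds are worst-case statements about sampling access and about the fragility defined by model (1). We do not treat unequal weights or the KL divergence.
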